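\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb}
\newtheorem{them}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{props}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rk}{Remark}
\newtheorem{ex}{Example}
\DeclareMathOperator*{\opt}{opt}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\bf \Large Solving Epstein-Zin dynamic programs\\[2pt] by a few additive ones}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}
We ask how much work is needed to solve a Markov decision process with Epstein-Zin preferences, risk aversion $\gamma\ne1$ and elasticity of intertemporal substitution $1/\rho\ne1$. We reduce the problem to a short sequence of decision processes with additive expected utility. They have the same states and transition law, and their discount factors depend on the state and action and may exceed one. Consider a Borel model with the usual compactness and continuity conditions, in which the per-period utility lies between two positive constants with ratio $\kappa$. Unless $\gamma<1<\rho$, solving $O(\log\log(\kappa/\eps))$ additive problems yields the value function and a stationary policy with relative error $\eps$. This includes the case $\rho<1<\gamma$ used in asset pricing. For $\gamma<1<\rho$ the bound is $O(\log\kappa+\log\log(1/\eps))$. The constants depend only on $\rho$ and $\gamma$, and not on the discount factor, the state space or the transition law. If $\rho$ and $\gamma$ lie on the same side of one, then under a weight function condition we also get a doubly logarithmic bound, in a weighted norm, for utilities that vanish or are unbounded. For finite models with positive utilities and fixed rational $\rho$ and $\gamma$, we obtain approximate solutions in polynomial time, and a randomised algorithm that evaluates a policy in almost linear time.

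\section{Introduction}

A discounted Markov decision process (MDP) with additive expected utility has a linear structure. The value of a stationary policy solves a linear equation and, in a finite model, the optimal value solves a linear program, see \cite{put}. Such a model can therefore be solved efficiently even when the discount factor $\beta$ is very close to one. Its drawback is that risk aversion is tied to the willingness to substitute over time. \cite{kp} and \cite{ez} untied the two. The Epstein-Zin utility of a stream $(u_n)$ of per-period utilities satisfies
$$V_n=\left[(1-\beta)u_n^{1-\rho}+\beta\left(\E_nV_{n+1}^{1-\gamma}\right)^{\frac{1-\rho}{1-\gamma}}\right]^{\frac1{1-\rho}},$$
where $\gamma$ measures risk aversion and $1/\rho$ is the elasticity of intertemporal substitution. If $\rho\neq\gamma$, the linear structure is lost.

Much is now known about existence and uniqueness for this recursion and for the related Bellman equation. We refer to \cite{mm}, \cite{bs}, \cite{rs}, \cite{bvv}, \cite{sz} and \cite{ms}. Less is known about the cost of finding the solution. \cite{rs} proved geometric convergence of value iteration. \cite{jn} put $\theta=(1-\gamma)/(1-\rho)$ and found that, for $\theta>0$, a power transformation turns the Bellman operator into a Banach contraction. With bounded utilities its modulus is $\beta^{\min\{1,\theta\}}$. In this way they removed boundary conditions and improved the earlier error bounds. Their method does not reach the case $\rho<1<\gamma$ of \cite{by}. Later, \cite{jn26} gave error bounds for value iteration for all $\rho,\gamma\ne1$, with utilities between two positive constants. All these bounds deteriorate as $\beta$ tends to one. In finite models Howard's policy iteration terminates, see \cite{sz}, but each of its steps requires the solution of a non-linear system. An endogenous grid method for consumption and saving problems was proposed by \cite{lujan}.

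The paper of \cite{jn} is our starting point. It shows that, for $\theta>0$, {\it value iteration} works for the Epstein-Zin model about as well as for the additive one. We ask whether {\it any} method for additive models can be used to solve the Epstein-Zin model at a small extra cost. The answer is positive, provided that the method accepts discount factors which depend on the state and action and may exceed one.

Suppose that the model satisfies the usual compactness and continuity conditions, and that the per-period utility lies between two positive constants with ratio $\kappa$. Let $\rho<\gamma$, so that the agent prefers early resolution of uncertainty. We construct a sequence of additive MDPs such that, after $n$ of them have been solved, the logarithm of the value function is known up to a uniform error $z_n/(\gamma-\rho)$, where
\begin{equation}\label{intro}
z_0=(\gamma-\rho)\ln\kappa,\qquad z_{n+1}\le\min\left\{\frac{z_n}2,\ \frac{z_n^2}8\right\}.
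\end{equation}
Nothing else about the model enters this estimate. For $\gamma=10$, $1/\rho=1.5$ and $\kappa=10^6$, ten additive problems give a relative error below $10^{-9}$, for every discount factor and every state space. For $\rho>\gamma$ we obtain a bound of the same order, except that for $\gamma<1<\rho$ the dependence on $\kappa$ is logarithmic rather than doubly logarithmic (Theorems \ref{thm1} and \ref{thm2}). For $\theta>0$ we also treat vanishing and unbounded utilities, under the weight function conditions of \cite{jn} (Theorem \ref{thm3}). For finite models with positive utilities and fixed rational $\rho,\gamma$, the reduction gives a polynomial-time approximation algorithm. It also evaluates a policy in expected time almost linear in the number of possible transitions and polylogarithmic in $1/(1-\beta)$ (Theorem \ref{thm4}).

The proofs rest on one observation. In the variable $V^{1-\gamma}$ the only non-linear part of the recursion is a function of one real variable. We replace it by a tangent line, whose intercept serves as a reward and whose slope serves as a discount factor. The error of this replacement turns out to be a {\it multiple of the intercept}, and the multiplier has a bound that does not involve $\beta$. Thus the true solution is the exact value of an additive model whose positive rewards have been changed by a controlled percentage. This changes the value by at most the same percentage, however long the effective horizon is.

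Several ingredients have a history. Successive linearisation is Newton's method, whose role in dynamic programming was described by \cite{pb}. It was used numerically for Epstein-Zin utilities by \cite{swz}. \cite{at} proved convergence of a Howard-Newton algorithm for a discretised continuous-time Epstein-Zin model. \cite{gmtl} studied Newton methods for MDPs with risk measures, one of which solves a risk-neutral MDP in every step. Writing a recursive utility as an envelope of additive utilities with variable discounting goes back to \cite{geo} and \cite{duw}. In continuous time, \cite{hhj} used the homogeneity of the aggregator to construct the utility of a given consumption stream by contractions whose moduli depend only on $\theta$. What we add is an explicit global bound on the error of a Newton step that is uniform over controlled models, and a choice of tangents that makes the number of steps doubly logarithmic. We know of no earlier bound of this kind, and of no earlier almost linear time algorithm for Epstein-Zin utility.

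Section \ref{sec:m} describes the model and states the results, which are proved in Section \ref{sec:p}. In Section \ref{sec:r} we show that the one-step estimate is sharp and compare our bounds with those for value iteration. Section \ref{sec:c} concludes.

\section{The model and main results}\label{sec:m}

\subsection{Preliminaries}

Let $S$ be a Borel space and $\omega:S\to(0,\infty)$ a continuous function. For positive functions $g,h$ on $S$ put
$$\Delta(g,h):=\sup_{s\in S}|\ln g(s)-\ln h(s)|.$$
This is the metric of \cite{t}, and it will be our measure of relative error. Let $\PP$ (respectively $\PP_B$) be the set of positive continuous (respectively Borel) functions $h$ with $\Delta(h,\omega)<\infty$. Both sets are complete under $\Delta$. The {\it elasticity} of a positive differentiable function $\psi$ of $t>0$ is $t\psi'(t)/\psi(t)$. We write $\ln^+x=\ln\max\{1,x\}$, and similarly $\log_2^+x$.

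\subsection{The Epstein-Zin model}

The decision process is given by the following data.
\begin{itemize}
\item[(i)] Borel spaces $S$ of states and $A$ of actions.
\item[(ii)] A Borel set $\K\subset S\times A$, whose non-empty section $A(s)$ consists of the actions available at $s$.
\item[(iii)] A Feller transition probability $q$ from $\K$ to $S$. We write $Qh(s,a):=\int_Sh(s')q(ds'|s,a)$.
\item[(iv)] Functions $r:\K\to[0,\infty)$ and $\beta:\K\to(0,\infty)$.
\item[(v)] Positive numbers $\rho\ne1$ and $\gamma\ne1$. We assume $\rho\ne\gamma$, since otherwise the model is already additive.
\end{itemize}
We call the model {\it standard} if $\beta$ is a constant in $(0,1)$ and $r=(1-\beta)u^{1-\rho}$, where $u$ is the per-period utility. A variable $\beta$ allows for time preference shocks and growth, see Remark \ref{rk:growth}. Put
$$\theta:=\frac{1-\gamma}{1-\rho},\qquad \nu:=1-\frac1\theta=\frac{\rho-\gamma}{1-\gamma}.$$
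There are six cases. The first four are numbered as in \cite{jn}.
\begin{center}
\begin{tabular}{lll}
early resolution & late resolution & \\ \hline
{\bf Case 1:} $\rho<\gamma<1$ & {\bf Case 4:} $1<\gamma<\rho$ & $0<\theta<1$, \ $\nu<0$\\
{\bf Case 3:} $1<\rho<\gamma$ & {\bf Case 2:} $\gamma<\rho<1$ & $\theta>1$, \ $0<\nu<1$\\
{\bf Case 5:} $\rho<1<\gamma$ & {\bf Case 6:} $\gamma<1<\rho$ & $\theta<0$, \ $\nu>1$
\end{tabular}
\end{center}

The Bellman equation reads
\begin{equation}\label{be}
v(s)=\max_{a\in A(s)}\left[r(s,a)+\beta(s,a)\left(\int_Sv(s')^{1-\gamma}q(ds'|s,a)\right)^{\frac1\theta}\right]^{\frac1{1-\rho}},\quad s\in S.
\end{equation}
Let $\opt$ stand for $\max$ if $\gamma<1$ and for $\min$ if $\gamma>1$. In terms of $h=v^{1-\gamma}$, equation (\ref{be}) becomes $h=Th$, where
$$Th(s):=\opt_{a\in A(s)}\varphi(s,a,Qh(s,a)),\qquad \varphi(s,a,t):=\left(r(s,a)+\beta(s,a)t^{1/\theta}\right)^\theta.$$
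Let $\Phi$ be the set of Borel mappings $f$ with $f(s)\in A(s)$ for all $s$, identified with stationary policies. For $f\in\Phi$ put $T_fh(s):=\varphi(s,f(s),Qh(s,f(s)))$.

\begin{defn}
If $T_f$ has a fixed point $h_f\in\PP_B$, then $v_f:=h_f^{1/(1-\gamma)}$ is called the recursive utility of $f$.
\end{defn}

We often omit the arguments $(s,a)$. The tangent line to $\varphi$ at $t>0$ has slope and intercept
\begin{equation}\label{RD}
D(t):=\varphi'(t)=\beta t^{-\nu}\left(r+\beta t^{1/\theta}\right)^{\theta-1},\qquad
R(t):=\varphi(t)-t\varphi'(t)=r\left(r+\beta t^{1/\theta}\right)^{\theta-1}.
\end{equation}
We use the following conditions.
\begin{itemize}
\item[(C1)] The sets $A(s)$ are compact and the correspondence $s\to A(s)$ is continuous. The functions $r$ and $\beta$ are continuous, and $Q\omega$ is finite and continuous.
\item[(C2)] There is a constant $C$ such that, for all $(s,a)\in\K$,
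$$R(s,a,Q\omega(s,a))\ge\omega(s)/C,\qquad \varphi(s,a,Q\omega(s,a))\le C\omega(s).$$
\item[(C3)] There are $\ell_0\in\PP$ and $d_0\ge0$ such that $T\ell_0\ge\ell_0$ and $T(e^{d_0}\ell_0)\le e^{d_0}\ell_0$.
\end{itemize}
Condition (C2) implies that $r>0$. The constant $C$ will not appear in any of our estimates.

\begin{rk}\label{rk:std}{\rm
Consider a standard model with $0<u_{\min}\le u\le u_{\max}$ that satisfies (C1) with $\omega\equiv1$. Then (C2) is clear. Since $\varphi(t)$ is a power mean of $u^{1-\gamma}$ and $t$, condition (C3) holds with
$$\ell_0\equiv\min\{u_{\min}^{1-\gamma},u_{\max}^{1-\gamma}\},\qquad d_0=|1-\gamma|\ln\kappa,\qquad\kappa:=u_{\max}/u_{\min}.$$
If $S$ and $\K$ are finite and $r>0$, then (C1) and (C2) always hold, and (C3) is equivalent to the existence of a positive solution to (\ref{be}).}
\end{rk}

The next fact is known in substance, see \cite{mm} and \cite{rs}. A short proof is included in Section \ref{sec:p}.

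\begin{props}\label{prop1}
Under (C1)-(C3), $T$ has a unique fixed point $h_*\in\PP$, and $\ell_0\le h_*\le e^{d_0}\ell_0$. Put $v_*:=h_*^{1/(1-\gamma)}$. Every $f\in\Phi$ has at most one recursive utility, and it satisfies $v_f\le v_*$. Equality holds for some $f\in\Phi$.
\end{props}

\subsection{Main results on the reduction to additive models}

\begin{defn}
An enclosure of width $d\ge0$ is a pair $(\ell,d)$ such that $\ell\in\PP$ and $\ell\le h_*\le e^d\ell$.
\end{defn}

Put $\sigma:=1$ if $\nu>0$ and $\sigma:=\theta$ if $\nu<0$. Given an enclosure $(\ell,d)$ and $k\in\mathbb N$, define for $j=1,\dots,k$
$$g_j:=e^{(j-1+\sigma)d/k}\,\ell,\qquad R_j(s,a):=R(s,a,Qg_j(s,a)),\qquad D_j(s,a):=D(s,a,Qg_j(s,a)).$$
The {\it additive model} ${\mathcal M}_k(\ell,d)$ has the state space $S$ and the action sets $A(s)\times\{1,\dots,k\}$. The action $(a,j)$ yields the payoff $R_j(s,a)$, discounts the future by $D_j(s,a)$, and moves the state according to $q(\cdot|s,a)$. A Markov policy $\pi$ is evaluated by
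$$J(\pi)(s):=\E_s^\pi\left[\sum_{n=1}^\infty\left(\prod_{i=1}^{n-1}D_{j_i}(s_i,a_i)\right)R_{j_n}(s_n,a_n)\right]\in(0,\infty].$$
This quantity is maximised if $\gamma<1$ and minimised if $\gamma>1$. The Bellman operator of the additive model is
$$Lh(s):=\opt_{a\in A(s),\ 1\le j\le k}\left[R_j(s,a)+D_j(s,a)Qh(s,a)\right].$$
Finally, define two functions that depend on $\theta$ alone:
$$G(x):=\theta x^\nu+(1-\theta)x,\qquad \Psi(d):=\max\left\{|\ln G(x)|:\ e^{-\sigma d}\le x\le e^{(1-\sigma)d}\right\}.$$
Lemma \ref{l3} shows that $\Psi$ is well defined and that $\Psi(d)\le\min\{d,|\nu|d^2/2\}$.

Our first result says that solving one additive model narrows the enclosure by a universal amount.

\begin{them}\label{thm1}
Assume (C1)-(C3) and let $(\ell,d)$ be an enclosure. Let $k=1$, or let $\rho<\gamma$ and $k\in\mathbb N$ be arbitrary. Put $d':=\Psi(d/k)$.\\
$(a)$ The optimal value $N$ of ${\mathcal M}_k(\ell,d)$ is the unique fixed point of $L$ in $\PP$. It is attained by a stationary policy.\\
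$(b)$ If $\nu<0$, then $N\le h_*\le e^{d'}N$. If $\nu>0$, then $e^{-d'}N\le h_*\le N$.
\end{them}

Thus $(\ell',d')$ is again an enclosure, where $\ell':=N$ if $\nu<0$ and $\ell':=e^{-d'}N$ if $\nu>0$. We call the passage from $(\ell,d)$ to $(\ell',d')$ a {\it round}. Our algorithm starts from an enclosure $(\ell_0,d_0)$ and repeats rounds, with
$$k=2\quad\mbox{if }\rho<\gamma,\qquad k=1\quad\mbox{if }\rho>\gamma.$$
Let $(\ell_n,d_n)$ be the enclosure after $n$ rounds, and put $v_n:=\ell_n^{1/(1-\gamma)}$ and $z_n:=|\nu|d_n$.

\begin{them}\label{thm2}
Assume (C1)-(C3).\\
$(a)$ For all $n\ge0$ we have $\Delta(v_n,v_*)\le z_n/|\gamma-\rho|$ and $z_{n+1}\le\min\{z_n/k,\ z_n^2/(2k^2)\}$.\\
$(b)$ Define
$$n_0:=\begin{cases}\lceil\log_2^+z_0\rceil&\mbox{in Cases 1, 3 and 5,}\\
\lceil\max\{\theta,1/\theta\}\ln^+z_0\rceil&\mbox{in Cases 2 and 4,}\\
\lceil2z_0\rceil&\mbox{in Case 6.}\end{cases}$$
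Then
$$\Delta(v_{n_0+i},v_*)\le\frac{2}{|\gamma-\rho|}\,2^{-2^i}\quad\mbox{for all } i\ge0.$$
$(c)$ Suppose that $(1+|\nu|)d_n\le1/18$. Let $f\in\Phi$ be the action component of any optimal stationary policy in ${\mathcal M}_k(\ell_n,d_n)$. Then $v_f$ exists and $\Delta(v_f,v_*)\le2z_n/|\gamma-\rho|$.
\end{them}

In the setting of Remark \ref{rk:std} we have $z_0=|\gamma-\rho|\ln\kappa$. This gives (\ref{intro}) and the following immediate consequence.

\begin{cor}\label{cor1}
Consider a standard model that satisfies (C1) with $\omega\equiv1$, and let $0<u_{\min}\le u\le\kappa u_{\min}$. Let $\eps\in(0,1)$. In Cases 1-5, a function $v$ and a policy $f\in\Phi$ with $\Delta(v,v_*)\le\eps$ and $\Delta(v_f,v_*)\le\eps$ are obtained by solving at most
$$C_{\rho,\gamma}\ln\ln(16\kappa/\eps)$$
additive models. In Case 6 the bound is $C_{\rho,\gamma}(\ln\kappa+\ln\ln(16/\eps))$. The constant $C_{\rho,\gamma}$ depends only on $\rho$ and $\gamma$.
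\end{cor}

\begin{rk}{\rm
If $\rho<\gamma$, rounds can be traded for actions. In the setting of Corollary \ref{cor1}, Theorem \ref{thm1} shows that the {\it single} additive model ${\mathcal M}_k(\ell_0,d_0)$ determines $\ln v_*$ up to the error $(\gamma-\rho)(\ln\kappa)^2/(2k^2)$, for every $\beta$.}
\end{rk}

\begin{rk}{\rm
Let $b$ be the elasticity of $\varphi$. Then $0<b<1$ and $D=\beta^\theta b^{1-\theta}$. In Cases 1 and 4 of a standard model we therefore have $D_j\le\beta^\theta<1$. In the other cases $D_j$ may exceed one, and in a minimisation problem some policies may have infinite cost. The optimal value is finite by Theorem \ref{thm1}. In a finite model it is found by the usual linear program.}
\end{rk}

\begin{rk}\label{rk:growth}{\rm
In models with growth the continuation utility in (\ref{be}) is multiplied by a factor $\Gamma(s,a,s')>0$. If $\bar\Gamma:=\int_S\Gamma^{1-\gamma}dq$ is finite, replacing $q$ by $\Gamma^{1-\gamma}q/\bar\Gamma$ and $\beta$ by $\beta\bar\Gamma^{1/\theta}$ restores the form (\ref{be}). Our results apply whenever the new data satisfy their assumptions.}
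\end{rk}

\begin{rk}{\rm
The proof of Theorem \ref{thm1} uses only that $\varphi$ is smooth and increasing, that $R>0$, and that the elasticity of $R$ lies between $0$ and $\nu$. For $\rho=1$ and a constant $\beta<1$ one has $\varphi(t)=u^{(1-\beta)(1-\gamma)}t^\beta$ and $R=(1-\beta)\varphi$. Hence the theorem also holds here, with $\nu=1$, $G(x)=x(1-\ln x)$ and $\Psi(d)=d-\ln(1+d)$. In the variable $\ln v$ this is the risk-sensitive model of \cite{hsar} and \cite{bj}, see also \cite{sz}.}
\end{rk}

\subsection{An extension to models without boundary conditions}

Condition (C2) bounds $r$ from below. In Cases 1-4 both (C2) and (C3) can be replaced by the following upper bounds.
\begin{itemize}
\item[(D)] There are $M>0$ and $\delta\in(0,1)$ such that, for all $(s,a)\in\K$,
$$r(s,a)\le M\omega(s)^{1/\theta},\qquad\beta(s,a)\,(Q\omega(s,a))^{1/\theta}\le\delta\,\omega(s)^{1/\theta}.$$
\end{itemize}
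Put $p:=\min\{1,1/\theta\}$ and $\bar h:=(M/(1-\delta))^\theta\omega$. The weight conditions of \cite{jn} imply (D), with their weight function equal to $\omega^p$. Their argument, recalled in Section \ref{sec:p}, shows that under (C1) and (D) the operator $T$ has a unique non-negative continuous fixed point $h_*$ with $h_*/\omega$ bounded. In the same way each $T_f$ has a unique non-negative Borel fixed point $h_f$ with $h_f/\omega$ bounded. Moreover, $h_*\le\bar h$, and $h_*^p$ is the function that they approximate by value iteration.

\begin{them}\label{thm3}
Let $\theta>0$ and assume (C1) and (D). The function $r$ may vanish and may be unbounded. Let $\eps\in(0,1)$. A function $h$ and a policy $f\in\Phi$ with
$$|h^p-h_*^p|\le\eps\bar h^p,\qquad|h_f^p-h_*^p|\le3\eps\bar h^p$$
are obtained by solving at most
$$C_\theta\ln\ln\frac{16}{\eps(1-\delta)}$$
additive models, where $C_\theta$ depends only on $\theta$. If $\omega\equiv1$ and $\beta\equiv\delta$, then $C_\theta\ln\ln(16/\eps)$ additive models suffice.
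\end{them}

For the same accuracy, the contraction estimate calls for a number of value iterations of order $(1-\delta)^{-1}\ln(1/\eps)$.

\subsection{Finite models}

A round costs more than a step of value iteration. Our last theorem therefore counts all operations and allows for rounding errors.

Fix rational $\rho$ and $\gamma$, and let $S$ and $\K$ be finite. The input consists of rational transition probabilities, a rational $\eps\in(0,1)$, and positive rational values of $\beta$ and $r$ (or of $\beta$ and $u$ in a standard model). We assume that (\ref{be}) has a positive solution $v_*$, and that the input contains an integer $\Lambda\ge2$ such that all values of $r$, $\beta$ and $v_*$ lie in $[1/\Lambda,\Lambda]$. In a standard model this is no restriction. The solution exists by Remark \ref{rk:std}, and one may take any integer
$$\Lambda\ge\frac{\max\{u_{\max},1/u_{\min}\}^{1+\rho}}{\beta(1-\beta)}.$$

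\begin{them}\label{thm4}
For finite models as above, the following hold in all six cases. The implied constants depend only on $\rho$ and $\gamma$.\\
$(a)$ A function $v$ and a policy $f\in\Phi$ with $\Delta(v,v_*)\le\eps$ and $\Delta(v_f,v_*)\le\eps$ can be computed in time polynomial in the binary length of the input. The algorithm solves $O(\ln\ln(16\Lambda/\eps))$ linear programs in Cases 1-5, and $O(\ln\Lambda+\ln\ln(16/\eps))$ in Case 6. Each has $|S|$ non-negative variables and at most $2|\K|$ further constraints.\\
$(b)$ Suppose that every state has one action and that $m$ transition probabilities are non-zero. Then a randomised algorithm computes $v$ with $\Delta(v,v_*)\le\eps$ in an expected number of
$$m^{1+o(1)}\left(\ln(2\Lambda/\eps)\right)^{O(1)}$$
arithmetic operations.
\end{them}

\section{Proofs of Theorems \ref{thm1}-\ref{thm4}}\label{sec:p}

If $r>0$, then differentiation in (\ref{RD}) gives
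\begin{equation}\label{el}
\frac{t\varphi'(t)}{\varphi(t)}=b(t):=\frac{\beta t^{1/\theta}}{r+\beta t^{1/\theta}}\in(0,1),\qquad
\frac{R(t)}{\varphi(t)}=1-b(t),\qquad\frac{tR'(t)}{R(t)}=\nu\,b(t).
\end{equation}
We begin with a comparison principle, which serves both $T$ and $L$.

\begin{lema}\label{l1}
Assume (C1). Let $\psi_1,\dots,\psi_k$ be positive continuous functions on $\K\times(0,\infty)$, differentiable in the last variable $t$, with elasticities in $[0,1]$. Suppose that
\begin{itemize}
\item[(i)] $\psi_j(s,a,Q\omega(s,a))/\omega(s)$ is bounded and bounded away from zero;
\item[(ii)] for each $c>1$ the elasticities are bounded away from one on the set where $1/c\le t/Q\omega(s,a)\le c$.
\end{itemize}
Then $Fh(s):=\opt_{a,j}\psi_j(s,a,Qh(s,a))$ defines a monotone mapping of $\PP$ into itself. Suppose that there are $g_-\le g_+$ in $\PP$ with $Fg_-\ge g_-$ and $Fg_+\le g_+$. Then $F$ has a unique fixed point $h\in\PP$, and $\Delta(F^ng,h)\to0$ for every $g\in\PP$. Moreover, $g\le Fg$ implies $g\le h$, and $g\ge Fg$ implies $g\ge h$. The same holds on $\PP_B$ if the optimisation is replaced by a fixed Borel choice of $(a,j)$.
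\end{lema}

\noindent{\bf Proof}\ \ Let $g\in\PP$ and $g\le c\omega$. The functions $g$ and $c\omega-g$ are non-negative and continuous. By the Feller property, $Qg$ and $cQ\omega-Qg$ are lower semicontinuous, so $Qg$ is continuous. Hence $Fg$ is continuous by Berge's theorem, see Section 17.5 in \cite{ab}.

Since the elasticities lie in $[0,1]$, $F$ is monotone, and $F(cg)\le cFg$ and $F(g/c)\ge(Fg)/c$ for $c\ge1$. Together with (i), this shows that $F$ maps $\PP$ into itself. It also shows that $F$ preserves each closed set $I_c:=\{g\in\PP:g_-/c\le g\le cg_+\}$.

For $g,g'\in I_c$ we have $|\ln Qg-\ln Qg'|\le\Delta(g,g')$. By (ii) and the mean value theorem in logarithmic variables, $F$ is a contraction on $I_c$ for the metric $\Delta$. The sets $I_c$ increase to $\PP$, so Banach's theorem gives existence, uniqueness and convergence. The comparison statements follow by iterating the given inequality. The proof on $\PP_B$ is the same. $\Box$

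\medskip
\noindent{\bf Proof of Proposition \ref{prop1}}\ \ The function $\varphi$ satisfies (i) by (C2). Also, $1-b=R/\varphi\ge C^{-2}$ at $t=Q\omega$, and by (\ref{el}) the elasticity of $R/\varphi$ is at most $|\nu-1|$ in absolute value. This gives (ii). Lemma \ref{l1} and (C3) yield the claims about $h_*$.

If $T_f$ has a fixed point $h_f$, then Lemma \ref{l1} applies to $T_f$ with $g_\pm=h_f$, so $h_f$ is unique. For $\gamma<1$ we have $T_fh_*\le h_*$ and thus $h_f\le h_*$. For $\gamma>1$ both inequalities are reversed. In either case $v_f\le v_*$. By Corollary 1 in \cite{bp}, some $f\in\Phi$ satisfies $T_fh_*=h_*$. $\Box$

\medskip
The contraction moduli in Lemma \ref{l1} may be arbitrarily close to one, and we never use their values. All quantitative information comes from the next lemma.

\begin{lema}\label{l2}
Fix $(s,a)\in\K$ with $r(s,a)>0$, and let $t,x>0$. Then
\begin{equation}\label{key}
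\varphi(xt)=\mu R(t)+D(t)\,xt
\end{equation}
for some number $\mu$ lying between $1$ and $G(x)$.
\end{lema}

\noindent{\bf Proof}\ \ The derivative of $\varphi(t)/t$ is $-R(t)/t^2$. Integrating it from $t$ to $xt$ we get
$$\varphi(xt)=x\varphi(t)-x\int_1^xR(yt)\frac{dy}{y^2}.$$
Since $\varphi(t)=R(t)+D(t)t$, equality (\ref{key}) holds with
\begin{equation}\label{mu}
\mu=x\left(1-\int_1^x\frac{R(yt)}{R(t)}\,\frac{dy}{y^2}\right).
\end{equation}
By (\ref{el}) the elasticity of $R$ lies between $0$ and $\nu$. Therefore $R(yt)/R(t)$ lies between $1$ and $y^\nu$. The sign of $y^\nu-1$ does not change on the interval of integration. Consequently, $\mu$ lies between the two numbers obtained by substituting $1$ and $y^\nu$ for $R(yt)/R(t)$ in (\ref{mu}). The first of them is $1$. As $\theta(1-\nu)=1$, the second is $x+\theta(x^\nu-x)=G(x)$. $\Box$

\begin{lema}\label{l3}
We have $G\le1$ if $\nu>0$, and $G\ge1$ if $\nu<0$. The function $\Psi$ is well defined, and for $d\ge0$:\\
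$(a)$ $\Psi(d)\le\min\{d,|\nu|d^2/2\}$.\\
$(b)$ If $\theta>0$, then $\Psi(d)\le(1-\min\{\theta,1/\theta\})d$.\\
$(c)$ If $\theta<0$, then $d-\Psi(d)$ is non-decreasing.\\
In addition, $|G(e^y)-1|\le|\nu|y^2$ whenever $(1+|\nu|)|y|\le1/2$.
\end{lema}

\noindent{\bf Proof}\ \ We have $G(1)=1$, $G'(1)=0$ and $G''(x)=-\nu x^{\nu-2}$, which gives the first claim. If $\nu>0$, then $G$ is concave and $G(0+)=0$, so $G(x)\ge x>0$ on $(0,1]$. Hence $\Psi$ is well defined.

The function $Y(y):=G(e^y)$ satisfies $Y''=(1+\nu)Y'-\nu Y$. As long as $Y>0$, the function $\lambda:=Y'/Y$ therefore solves
$$\lambda'=(1-\lambda)(\lambda-\nu),\qquad\lambda(0)=0.$$
It cannot cross the constant solutions $1$ and $\nu$.

Let $\nu>0$. For $y\le0$ we get $0\le\lambda<\min\{1,\nu\}$ and $|\lambda'|\le\nu$. Since $\Psi(d)=\int_{-d}^0\lambda(y)dy$, we obtain $\Psi(d)\le\min\{1,\nu\}d$, $\Psi(d)\le\nu d^2/2$ and $\Psi'\le1$. This proves $(a)$-$(c)$ for $\nu>0$.

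Let $\nu<0$. Then $0<\theta<1$ and $|\nu|\theta=1-\theta$. For $y\ge0$ we have $0\le\lambda<1$ and $0<\lambda'\le1-\nu=1/\theta$. For $y\le0$ we have $\nu<\lambda\le0$ and $0<\lambda'\le|\nu|/\theta$. Thus
$$\ln Y((1-\theta)d)\le\min\left\{(1-\theta)d,\ \frac{|\nu|(1-\theta)d^2}2\right\},\qquad
\ln Y(-\theta d)\le\min\left\{(1-\theta)d,\ \frac{|\nu|\theta d^2}2\right\}.$$
The larger of the two left-hand sides is $\Psi(d)$, so $(a)$ and $(b)$ follow.

Finally, $Y'(y)=\theta\nu(e^{\nu y}-e^y)$. Hence $|Y'(y)|\le|\nu||y|e^{(1+|\nu|)|y|}\le2|\nu||y|$ if $(1+|\nu|)|y|\le1/2$. Integration gives the last claim. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm1}}\ \ The functions $R_j$ and $D_j$ are continuous, and $Qg_j/Q\omega$ is bounded and bounded away from zero. By (C2) and (\ref{el}), $R_j/\omega$ is bounded and bounded away from zero. Moreover, $D_jQg_j\le\varphi(Qg_j)$, so $D_jQ\omega/\omega$ is bounded. Hence the functions $\psi_j(t)=R_j+D_jt$ satisfy conditions (i) and (ii) of Lemma \ref{l1}.

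Fix $(s,a)\in\K$ and put $t_*:=Qh_*(s,a)$ and $x_j:=t_*/Qg_j(s,a)$. By Lemma \ref{l2},
\begin{equation}\label{keyj}
\varphi(t_*)=\mu_jR_j+D_jt_*,\qquad j=1,\dots,k,
\end{equation}
where $\mu_j$ lies between $1$ and $G(x_j)$. Since $Q\ell\le t_*\le e^dQ\ell$, there is an index $i=i(s,a)$ such that $e^{(i-1)d/k}\le t_*/Q\ell\le e^{id/k}$. For this index $e^{-\sigma d/k}\le x_i\le e^{(1-\sigma)d/k}$, and therefore $e^{-d'}\le\mu_i\le e^{d'}$.

Let $\nu>0$. Then $\mu_j\le1$ for all $j$, so (\ref{keyj}) gives $Lh_*\ge Th_*=h_*$. Furthermore,
$$R_i+D_ie^{d'}t_*\le e^{d'}\varphi(t_*).$$
If $k=1$, then $i$ is the only index. If $k>1$, then $\rho<\gamma$ and $\nu>0$ imply $\gamma>1$, so $\opt=\min$. In both situations $\opt_j[R_j+D_je^{d'}t_*]\le e^{d'}\varphi(t_*)$. Optimising over $a$ we get $L(e^{d'}h_*)\le e^{d'}h_*$. By Lemma \ref{l1}, $L$ has a unique fixed point $N\in\PP$, and $h_*\le N\le e^{d'}h_*$.

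Let $\nu<0$. Then $\mu_j\ge1$ for all $j$, so $Lh_*\le h_*$. Furthermore,
$$R_i+D_ie^{-d'}t_*\ge e^{-d'}\varphi(t_*).$$
If $k>1$, then $\rho<\gamma$ and $\nu<0$ imply $\gamma<1$, so $\opt=\max$. As before, $L(e^{-d'}h_*)\ge e^{-d'}h_*$. Thus $L$ has a unique fixed point $N\in\PP$, and $e^{-d'}h_*\le N\le h_*$.

It remains to identify $N$ with the optimal value. For a Borel decision rule $\pi_n$ of the additive model, let $L_{\pi_n}$ be the corresponding affine operator. Then $J(\pi)=\lim_nL_{\pi_1}\cdots L_{\pi_n}0$. Since $L0\in\PP$, we have $L^n0\to N$. By monotonicity, $J(\pi)\le N$ if $\opt=\max$, and $J(\pi)\ge N$ if $\opt=\min$. By \cite{bp}, there is a Borel rule $\pi_*$ with $L_{\pi_*}N=N$. Lemma \ref{l1} on $\PP_B$ gives $L_{\pi_*}^n0\to N$, so the stationary policy $\pi_*$ is optimal. $\Box$

\medskip
For Theorem \ref{thm2} we need to know that a good policy in the additive model is also good in the original one.

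\begin{lema}\label{l4}
Assume (C1)-(C3), and let $(\ell,d)$ be an enclosure with $(1+|\nu|)d\le1/18$. Let $(f,j)$ be a stationary policy in ${\mathcal M}_k(\ell,d)$ whose affine operator has a fixed point $N_f\in\PP_B$ with $\Delta(N_f,h_*)\le d$. Then $h_f$ exists and $\Delta(h_f,h_*)\le2d$.
\end{lema}

\noindent{\bf Proof}\ \ Let $c=e^d$ or $c=e^{-d}$. Fix $s$, and evaluate all functions at $(s,f(s))$ and $j=j(s)$. Both $g_j$ and $h_*$ lie between $\ell$ and $e^d\ell$. Hence $x:=cQN_f/Qg_j$ satisfies $|\ln x|\le3d$. By Lemma \ref{l2},
$$T_f(cN_f)=\mu R_j+cD_jQN_f=cN_f+(\mu-c)R_j,$$
and by Lemma \ref{l3}, $|\mu-1|\le|G(x)-1|\le9|\nu|d^2\le d/2$. So $e^{-d}\le\mu\le e^d$. It follows that $T_f(e^dN_f)\le e^dN_f$ and $T_f(e^{-d}N_f)\ge e^{-d}N_f$. By Lemma \ref{l1}, $h_f$ exists and $\Delta(h_f,N_f)\le d$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm2}}\ \ By Theorem \ref{thm1}, each $(\ell_n,d_n)$ is an enclosure and $d_{n+1}=\Psi(d_n/k)$. Hence
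$$\Delta(v_n,v_*)\le\frac{d_n}{|1-\gamma|}=\frac{z_n}{|\gamma-\rho|}.$$
The rest of $(a)$ is Lemma \ref{l3}$(a)$. In particular, $(z_n)$ is non-increasing.

We claim that $z_{n_0}\le1$. In Cases 1, 3 and 5 this follows from $z_{n+1}\le z_n/2$. In Cases 2 and 4, Lemma \ref{l3}$(b)$ gives $z_n\le z_0\exp(-n\min\{\theta,1/\theta\})$. In Case 6, parts $(a)$ and $(c)$ of that lemma give
$$d-\Psi(d)\ge\frac1\nu-\Psi\left(\frac1\nu\right)\ge\frac1{2\nu}\quad\mbox{for }d\ge\frac1\nu,$$
so $z_{n+1}\le z_n-1/2$ as long as $z_n\ge1$. This proves the claim. Since $z_{n+1}/2\le(z_n/2)^2$, we get $z_{n_0+i}/2\le2^{-2^i}$, which is $(b)$.

The value $N$ of an optimal stationary policy in ${\mathcal M}_k(\ell_n,d_n)$ is a fixed point of its affine operator, and $\Delta(N,h_*)\le\Psi(d_n/k)\le d_n$. Thus $(c)$ follows from Lemma \ref{l4}. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm3}}\ \ Write $\varphi_r$ to display the dependence of $\varphi$ on $r$, and put $h\oplus g:=(h^p+g^p)^{1/p}$. For non-negative numbers $r,r'$ and non-negative functions $h,g$ we have
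\begin{equation}\label{mink}
\varphi_{r+r'}(Q(h\oplus g))^p\le\varphi_r(Qh)^p+\varphi_{r'}(Qg)^p.
\end{equation}
For $\theta>1$ this is Minkowski's inequality in $L^\theta$. For $\theta<1$, $\varphi_r(t)$ is the $1/\theta$-norm of the vector $(r^\theta,\beta^\theta t)\in\mathbb R^2$. Then (\ref{mink}) follows from $(r+r')^\theta\le r^\theta+(r')^\theta$ and the triangle inequality. Both observations are taken from \cite{jn}.

Let $X$ be the set of non-negative continuous functions $h$ with $h/\omega$ bounded, under the complete metric $\sup_S|h^p-g^p|/\omega^p$. By (D), $T\bar h\le\bar h$. Apply (\ref{mink}) with $r'=0$ and with $g$ a multiple of $\omega$. Together with the continuity argument in Lemma \ref{l1}, this shows that $T$ is a monotone contraction on $X$ with modulus $\delta^{\theta p}$. This gives the fixed point $h_*\le\bar h$. The same argument applies to $T_f$ on Borel functions.

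Now put $\eta:=\eps^{1/(\theta p)}$ and $r':=\eta M\omega^{1/\theta}$. Replace $r$ by $r+r'$ and denote the new operator by $T^\eta$. The new model satisfies (C1), and it satisfies (D) with $2M$ in place of $M$. It satisfies (C2), because
$$\eta M\omega^{1/\theta}\le r+r'\le r+r'+\beta(Q\omega)^{1/\theta}\le(2M+\delta)\omega^{1/\theta}.$$
Moreover, $T^\eta(2^\theta\bar h)\le2^\theta\bar h$, and $T^\eta\ell_0\ge\ell_0$ for $\ell_0:=(\eta M)^\theta\omega$. Hence (C3) holds with
$$d_0=\theta\ln\frac2{\eta(1-\delta)}.$$
If $\omega\equiv1$ and $\beta\equiv\delta$, we may take $\ell_0:=\eta^\theta\bar h$ instead, and then $d_0=\theta\ln(2/\eta)$.

Let $h_\eta$ be the fixed point of $T^\eta$ and put $g:=\eta^\theta\bar h$. By (D), $\varphi_{r'}(Qg)\le g$. So (\ref{mink}) gives $T^\eta(h_*\oplus g)\le h_*\oplus g$, while clearly $T^\eta h_*\ge h_*$. As $T^\eta$ is a monotone contraction on $X$, we obtain
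\begin{equation}\label{pert}
0\le h_\eta^p-h_*^p\le g^p=\eps\bar h^p.
\end{equation}
In the same way, the fixed point $h_{f,\eta}$ of the perturbed operator of any $f\in\Phi$ satisfies $0\le h_{f,\eta}^p-h_f^p\le\eps\bar h^p$. Both $h_\eta^p$ and $h_{f,\eta}^p$ are at most $2^{\theta p}\bar h^p\le2\bar h^p$.

Run the algorithm in the perturbed model until $d_n\le\eps/2$ and $(1+|\nu|)d_n\le1/18$. By the estimate $z_{n_0+i}\le2\cdot2^{-2^i}$ from the proof of Theorem \ref{thm2}, this takes the stated number of rounds. Then $0\le h_\eta^p-\ell_n^p\le pd_nh_\eta^p\le\eps\bar h^p$. Together with (\ref{pert}), this proves the claim for $h=\ell_n$. One more round gives $f$ with $\Delta(h_{f,\eta},h_\eta)\le2d_n\le\eps$. Hence $|h_{f,\eta}^p-h_\eta^p|\le2\eps\bar h^p$, and so $|h_f^p-h_*^p|\le3\eps\bar h^p$. $\Box$

\medskip
The proof of Theorem \ref{thm4} uses two published results. First, a linear program with rational data can be solved exactly in polynomial time, see \cite{kh}. The second is Theorem 2 of \cite{ajss}, with the running time of their Theorem 5. Their error bound holds in expectation, and Markov's inequality gives the following form.

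\begin{props}\label{prop2}
Let $B$ be a non-negative $n\times n$ matrix with $m\ge n$ non-zero entries and spectral radius less than one. Let $K\ge2$ be a given bound on the row sums and column sums of $(I-B)^{-1}$. Given a vector $y$ and $\tau\in(0,1/2)$, a randomised algorithm computes in time $m^{1+o(1)}(\ln(K/\tau))^{O(1)}$ a vector $x$ such that $\|y-(I-B)x\|_2\le\tau\|y\|_2$ with probability at least $1/2$.
\end{props}

\noindent{\bf Proof of Theorem \ref{thm4}}\ \ Conditions (C1)-(C3) hold with $\omega\equiv1$, and $\Lambda$ provides a rational enclosure of width $d_0=O(\ln\Lambda)$, $d_0\ge1$. Put
$$\bar d:=\min\left\{\frac{|1-\gamma|\eps}2,\ \frac1{18(1+|\nu|)}\right\},\qquad\xi:=c_0\bar d^{\,2},$$
where $c_0>0$ is a small rational constant that depends only on $\rho$ and $\gamma$.

{\it Step 1: inexact rounds.} Suppose that in each round we know $N$ only up to an error $\xi$ in the metric $\Delta$. Theorem \ref{thm1} then gives an enclosure of width $\Psi(d_n/k)+2\xi$. Round its lower function down and its width up to short rational numbers. In this way we can ensure that
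$$d_{n+1}\le\Psi(d_n/k)+4\xi.$$
As long as $d_n\ge\bar d$, we have $\xi\le c_0\min\{1,d_n,d_n^2\}$. If $c_0$ is small enough, Lemma \ref{l3} now gives three estimates.
\begin{itemize}
\item[-] In all cases $d_{n+1}\le|\nu|d_n^2$.
\item[-] If $k=2$ or $\theta>0$, then $d_{n+1}\le c_1d_n$ with a constant $c_1<1$.
\item[-] If $k=1$, $\theta<0$ and $\nu d_n\ge1/2$, then $d_{n+1}\le d_n-3/(8\nu)+4\xi\le d_n-1/(4\nu)$.
\end{itemize}
So the widths decrease. They satisfy $|\nu|d_n\le1/2$ after $O(1+\ln d_0)$ rounds if the second estimate applies, and after $O(d_0)$ rounds otherwise. They fall below $\bar d$ after a further $O(\ln\ln(16/\eps))$ rounds. At that point $\Delta(v_n,v_*)\le\eps/2$, and we compute $v_n$ with relative error $\eps/2$.

{\it Step 2: rounding the coefficients.} In every round $g_j$ and $N$ are within distance $d_0$ of $h_*$. By (\ref{RD}), all values of $g_j$, $N$, $R_j$ and $D_j$ lie between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$. Hence we know a number $\chi=\Lambda^{-O(1)}\le1$ such that $\min R_j\ge\chi\max N$. From $LN=N$ and $\xi\le1$ we get
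\begin{align*}
L(e^\xi N)&\le e^\xi N-(e^\xi-1)\chi N\le e^{-\xi\chi/2}e^\xi N,\\
L(e^{-\xi}N)&\ge e^{-\xi}N+(1-e^{-\xi})\chi N\ge e^{\xi\chi/2}e^{-\xi}N.
\end{align*}
Compute positive rational numbers $\widetilde R_j$ and $\widetilde D_j$ whose logarithms differ from those of $R_j$ and $D_j$ by at most $\xi\chi/8$. They have $O(\ln(\Lambda/\eps))$ binary digits, and the required powers and exponentials can be evaluated in time polynomial in this number. The rounded operator $\widetilde L$ satisfies $\widetilde L(e^\xi N)\le e^\xi N$ and $\widetilde L(e^{-\xi}N)\ge e^{-\xi}N$. By Lemma \ref{l1}, it has a unique positive fixed point $\widetilde N$, and $\Delta(\widetilde N,N)\le\xi$. Note also that $\min\widetilde R_j\ge(\chi/4)\max\widetilde N$.

{\it Step 3: proof of $(a)$.} If $\gamma<1$, minimise $\sum_sh(s)$ over $h\ge0$ subject to
$$h(s)\ge\widetilde R_j(s,a)+\widetilde D_j(s,a)Qh(s,a),\qquad(s,a)\in\K,\quad1\le j\le k.$$
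If $\gamma>1$, maximise the same sum over $h\ge0$ subject to the reverse inequalities. The vector $\widetilde N$ is feasible. Every feasible $h$ satisfies $h\ge\widetilde L^nh$ in the first case and $h\le\widetilde L^nh$ in the second, and $\widetilde L^nh\to\widetilde N$. Thus $\widetilde N$ is the unique solution of the program, and each round takes polynomial time.

To find a policy, enlarge the final width to $\bar d$ and perform one more round. Let $(f,j)$ attain the optimum in $\widetilde N=\widetilde L\widetilde N$. Apply the argument of Step 2 to the affine operators of this policy, with the roles of the exact and the rounded coefficients exchanged and with $\chi/4$ in place of $\chi$. It shows that the exact affine operator has a fixed point $N_f$ with $\Delta(N_f,\widetilde N)\le\xi$. Hence $\Delta(N_f,h_*)\le\Psi(\bar d/k)+2\xi\le\bar d$. Lemma \ref{l4} gives $\Delta(v_f,v_*)\le2\bar d/|1-\gamma|\le\eps$.

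{\it Step 4: proof of $(b)$.} Use $k=1$ in all six cases. By Step 1 there are $O(\ln\Lambda+\ln\ln(16/\eps))$ rounds. Carry out Step 2 with $\xi/2$ in place of $\xi$. Then $(I-B)\widetilde N=\widetilde R$, where $B(s,s'):=\widetilde D(s)q(s'|s)$. Since $B\widetilde N\le(1-\chi/4)\widetilde N$, the spectral radius of $B$ is less than one and $(I-B)^{-1}\ge0$. The row sums of $(I-B)^{-1}$ are at most $\max\widetilde N/\min\widetilde R\le4/\chi$, so we may take $K=4|S|/\chi$.

Apply Proposition \ref{prop2} with $y=\widetilde R$ and $\tau=\xi\min\widetilde R/(4\sum_s\widetilde R(s))$. The residual can be checked with $O(m)$ operations, so we repeat the call until it succeeds. Then $|\widetilde R-(I-B)x|\le(\xi/4)\widetilde R$ in every coordinate. Multiplication by $(I-B)^{-1}$ gives $|\widetilde N-x|\le(\xi/4)\widetilde N$, and so $\Delta(x,N)\le\xi$. Since $|S|\le m$ and $\ln(K/\tau)=O(\ln(m\Lambda/\eps))$, the bound follows. $\Box$

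\section{Remarks on the speed of convergence}\label{sec:r}

\subsection{The one-step estimate is sharp}

For $k=1$ the number $\Psi(d)$ in Theorem \ref{thm1} cannot be reduced. Take a standard model with one state, one action and $u=1$, so that $h_*=1$. Choose $x$ attaining the maximum in the definition of $\Psi(d)$, and put $\ell=e^{-\sigma d}/x$. Then $(\ell,d)$ is an enclosure and $g_1=1/x$. Comparing $1=\mu R_1+D_1$ with $N=R_1+D_1N$, we get $h_*/N=\mu$. As $\beta\to1$ we have $r\to0$, so $R(yt)/R(t)\to y^\nu$ in (\ref{mu}) and $\mu\to G(x)$. Thus $\Delta(N,h_*)\to\Psi(d)$. In this sense no model is worse than a one-state model with a very patient agent.

\subsection{Comparison with value iteration}

The numbers below are evaluations of proved bounds and not results of experiments.

\begin{ex}{\rm
In Example 2 of \cite{jn}, $\rho=1.25$, $\gamma=1.5$, $\beta=0.9$ and $1\le r\le5$. The function $w_*=v_*^{1-\rho}=h_*^{1/2}$ takes values in $[10,50]$, and their bound on the error after $n$ value iterations is $50\beta^n$. Here $\nu=1/2$ and $z_0=\ln5$, and $z_n$ bounds the error in $\ln w_*$. Theorem \ref{thm2}$(a)$ gives
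$$z_1<0.33,\qquad z_2<0.014,\qquad z_3<2.2\cdot10^{-5},\qquad z_4<6\cdot10^{-11}.$$
So four rounds determine $w_*$ within $3\cdot10^{-9}$. The bound $50\beta^n$ reaches this level at $n=224$. If $\beta$ is raised to $0.999$ and $u$ is unchanged, it needs more than $23{,}000$ iterations, while four rounds still suffice.}
\end{ex}

\begin{ex}{\rm
Take $\gamma=10$ and $1/\rho=1.5$ as in \cite{by}, and any model from Corollary \ref{cor1} with $\kappa=10^6$. Then $z_0<129$, and (\ref{intro}) gives $z_6<2.02$, $z_8<0.033$ and $z_{10}<2.4\cdot10^{-9}$. Hence $\Delta(v_{10},v_*)<3\cdot10^{-10}$.}
\end{ex}

\begin{ex}{\rm
In Case 5 value iteration may be slow even for a small discount factor. Let $\rho=1/2$, $\gamma=3/2$ and $\beta=1/2$, so that $\theta=-1$. There are two states and one action. State $1$ is absorbing and $u(1)=1$. From state $0$ both states are reached with probability $1/2$, and $u(0)=4\eta^2$, where $\eta=4^{-i}$ with $i\in\mathbb N$. Then $r(0)=\eta$ and
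$$\frac1{Th(0)}=\eta+\frac1{h(0)+h(1)}.$$
Since $h_*(1)=1$, we get $\eta h_*(0)(h_*(0)+1)=1$, and so $v_*(0)\ge\eta$. On the other hand, each value iteration increases $\sqrt{v(0)}=1/h(0)$ by at most $\eta$. Starting from zero utility, one needs at least $2^{i-1}$ iterations to reach a quarter of $v_*(0)$. This is exponential in the length of the input. A change of the utility scale does not help, because it only relabels the iterates. In Theorem \ref{thm2} we have $n_0\le\lceil\log_2(3i)\rceil$.}
\end{ex}

\section{Conclusions}\label{sec:c}

Under compactness and continuity conditions, and with per-period utilities between two positive constants, an Epstein-Zin dynamic program with $\rho,\gamma\neq1$ reduces to a number of additive programs that does not depend on the discount factor, the state space or the transition law. The additive programs have variable discount factors, which may exceed one. Their number is doubly logarithmic in the accuracy and, in five of the six parameter regions, also in the range of the utilities. For finite models with positive utilities and fixed rational $\rho,\gamma$, this gives approximate solutions in polynomial time and policy evaluation in almost linear expected time.

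Our results have two limitations. For $\gamma<1<\rho$ the actions are maximised while the tangents would have to be minimised, so doubling the actions does not produce an MDP. We do not know whether $\ln\kappa$ can be replaced by $\ln\ln\kappa$ in that case. Secondly, when $\rho$ and $\gamma$ lie on opposite sides of one, we have kept the lower bound in (C2), because inequality (\ref{mink}) is available only for $\theta>0$.

\end{document}
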